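# Sharp limits for uplift regression with a fixed number of pooled least squares fits

Claude

*Autonomous unpublished manuscript*

**Abstract** A common way to estimate the individual effect of an action is to pool the treatment and control groups, transform the target variable, and run an ordinary regression. Rudaś and Jaroszewicz analyzed one such regression and then improved it with a second one. We ask what can be achieved with $k$ of them. The transformations may be nonlinear, randomized and adaptive, but the predictors are accessed only through the fits. In a linear model with a fixed number $p\ge k+2$ of predictors, the $\sqrt n$ rate can be guaranteed under $\alpha$ finite moments of the predictors if and only if $\alpha\ge 4k/(2k-1)$. Two separate regressions need only $\alpha=2$. In particular, the published limit theorem for the corrected uplift estimator holds with $8/3$ moments and can fail with fewer. For standard normal predictors, normal errors, randomly oriented coefficients and $p$ proportional to $n$, we find the smallest limiting error of any $k$-fit estimator. It is attained by an estimator tuned to the noise variances and the inner products of the coefficient vectors.

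**Keywords** Uplift modeling · Linear regression · Target variable transformation · Lower bounds

## 1 Introduction

A retailer sends a coupon to a random part of its customers and wants to know how much extra spending it causes for each of them. This quantity is called the *uplift*. One way to estimate it is the *double model*: fit a regression in each group and subtract. Another is to transform the responses so that a regression on all customers together estimates the uplift directly. The second approach never splits the data and needs only a standard regression routine.

Rudaś and Jaroszewicz (2018), referred to below as RJ, compared these approaches for linear models. They found that a single pooled regression has a variance term that the double model avoids. They then proposed a *corrected* estimator, in which a first pooled regression adjusts the target of a second. Their Theorem 4 states that it has the same limiting distribution as the double model whenever the predictors have finite variance.

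How far can this idea be taken? One could correct several times, trim the responses of the heaviest spenders, or choose each transformation after inspecting the previous fits. We study all such procedures together and call those that use $k$ pooled regressions *$k$-fit estimators*.

Our first result concerns heavy tails, with a fixed number $p\ge k+2$ of predictors. The number of moments needed to guarantee the $\sqrt n$ rate with $k=1,2,3,\dots$ fits is exactly

$$4,\quad \frac83,\quad \frac{12}5,\quad\dots,\quad \frac{4k}{2k-1}.$$

An iterated version of the corrected estimator attains each threshold, and no transformation can lower it. So the two pooled estimators of RJ have the best possible moment requirements for their numbers of fits. However, their Theorem 4 is false as stated, and for $p\ge4$ no other two-fit estimator satisfies it.

Our second result concerns normal predictors and errors with $p/n\to\gamma\in(0,1)$. For randomly oriented coefficients we compute the smallest limiting squared error of a $k$-fit estimator, including the constant. This error stays bounded away from zero as the noise vanishes. The error of the double model tends to zero, provided that $\gamma$ is smaller than both group proportions.

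### 1.1 Literature overview

Target transformations were justified for classification by Jaśkowski and Jaroszewicz (2012). Ding et al. (2019) compare pooled and groupwise covariance matrices in estimators of linear effect variation. With equal groups, the corrected estimator is the linear R-learner of Nie and Wager (2021) without cross-fitting. Rudaś and Jaroszewicz (2019, 2023) added shrinkage and regularization. These papers analyze particular estimators. We know of no earlier lower bound specific to repeated pooled fits with arbitrary targets.

Our upper bound truncates a Neumann series, which is a classical device. Song (2025) uses it to debias estimators of the average treatment effect with many covariates.

The closest lower bounds count matrix–vector products (Braverman et al. 2020; Chewi et al. 2024; Dereziński et al. 2026). Celentano et al. (2020) find the optimal estimation error of first order methods. These results do not cover our problem, because one fit solves a whole linear system exactly.

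For normal predictors we borrow two ideas: reducing adaptive algorithms to block Krylov spaces (Chewi et al. 2024), and optimizing with the orthogonal polynomials of a limiting spectrum (Pedregosa and Scieur 2020). The heavy-tailed bound is in fixed dimension and needs a different argument. It uses the fact that conditioning on affine leaves produces polynomial densities, which is familiar from needle decompositions (Klartag 2017).

### 1.2 Notation and assumptions

We use the model of RJ. Superscripts $T$ and $C$ mark the groups, and a prime denotes the transpose. The rows $x_i$ of $X\in\mathbb R^{n\times p}$ are independent and identically distributed, and $\Sigma=\mathrm E\,x_i'x_i$ is finite and positive definite. The assignment $g\in\{T,C\}^n$ is completely randomized, with fixed proportions $q^T,q^C\in(0,1)$. The responses are

$$y_i=x_i\beta^{g_i}+\varepsilon_i .$$

Given $g$, the errors are independent of each other and of $X$. In group $h\in\{T,C\}$ they have a common distribution with mean zero and variance $(\sigma^h)^2>0$.

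Put $B=[\beta^T\ \ \beta^C]\in\mathbb R^{p\times2}$ and $\ell=(1,-1)'$. The goal is to estimate $\beta^U=B\ell$. The double model estimator is $\hat\beta_d=\hat\beta^T-\hat\beta^C$, the difference of the groupwise least squares estimators. For fixed $p$, with no further assumptions,

$$\sqrt n(\hat\beta_d-\beta^U)\xrightarrow{d}\mathcal N\left(0,\left(\frac{(\sigma^T)^2}{q^T}+\frac{(\sigma^C)^2}{q^C}\right)\Sigma^{-1}\right).\tag{1}$$

This is the classical limit theorem for least squares applied in each group (RJ, Theorem 2).

The diagonal matrix that indicates group $h$ is $D^h$. We call the coefficients *randomly oriented* if $B=OB_0$, where $B_0$ is fixed and $O$ is a uniformly distributed orthogonal matrix independent of $X$, $g$ and $\varepsilon$. Probabilities then include the draw of $O$, so a lower bound also applies to the worst orientation.

## 2 Estimators based on pooled fits

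### 2.1 The class of estimators

The pooled fit of a target $v\in\mathbb R^n$ is $F(v)=(X'X)^{-1}X'v$.

**Definition 1** A *$k$-fit estimator* starts with $g$, $y$ and an independent random seed. For $t=1,\dots,k$ it chooses a target $v_t$ and receives the coefficients $u_t=F(v_t)$ and the fitted values $Xu_t$. Each target, and the final estimate, is an arbitrary measurable function of what has been seen so far. The estimator is *proper* if its output lies in $U_k=\operatorname{span}(u_1,\dots,u_k)$.

Any method that reports its last regression, or a linear combination of its regressions, is proper. Case weights are excluded, since weights zero and one would give the double model.

### 2.2 The iterated corrected estimator

Let

$$W=\frac{D^T}{q^T}-\frac{D^C}{q^C},\qquad \Lambda=q^CD^T-q^TD^C,\qquad A=(X'X)^{-1}X'WX .$$

**Definition 2** The *iterated corrected estimator* is $\hat\beta_{(k)}=u_k$, where $u_0=0$ and

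$$u_t=F\big(W(\Lambda^{k-t}y-Xu_{t-1})\big),\qquad t=1,\dots,k.$$

For $k=1$ this is the uplift regression estimator of RJ. For $k=2$ it is their corrected estimator, since $W\Lambda y$ is their vector $y^*$.

**Theorem 1** *Let $p$ and $k$ be fixed.*

1. *Whenever both groupwise predictor matrices have rank $p$,*
$$\hat\beta_{(k)}=\hat\beta_d-(-A)^k\big[(q^C)^k\hat\beta^T-(-q^T)^k\hat\beta^C\big].$$
2. *If $\mathrm E\|x_i\|^{4k/(2k-1)}<\infty$, then $\hat\beta_{(k)}$ is $\sqrt n$-consistent. If also $k\ge2$, it has the limiting distribution (1).*
3. *If $P(\|x_i\|>s)=O(s^{-\nu})$ with $2<\nu<4$, then $\hat\beta_{(k)}-\beta^U=O_P\big(n^{-1/2}+n^{-k(1-2/\nu)}\big)$.*

All proofs are in the Appendix. The matrix $A$ measures the chance imbalance between the second moments of the two groups, and each additional fit contributes one more factor of $A$.

## 3 Lower bounds

### 3.1 Heavy-tailed predictors

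The next theorem shows that a few large rows limit what each fit can gain.

**Theorem 2** *Let $p\ge k+2$ be fixed, let $\beta^T,\beta^C$ be linearly independent, and let $x_i$ have a density $f$. Let $\mathcal B\subset\mathbb R^p$ be a closed ball of positive radius that does not contain the origin. Suppose that $\tau_n>0$ satisfies*

$$n\,\tau_n^p\inf_{x\in\tau_n\mathcal B}f(x)\to\infty ,\tag{2}$$

*and put $\eta_n=\tau_n^2/n$. Then, for every sequence $\delta_n\to0$,*

$$P\big(\|\hat\beta-\beta^U\|\le\delta_n\eta_n^k\big)\to0$$

*in each of the following cases:*

1. *$\hat\beta$ is a proper $k$-fit estimator, even one designed with knowledge of $f$ and $B$;*
2. *$\hat\beta$ is any $k$-fit estimator, $f$ is spherically symmetric, and the coefficients are randomly oriented.*

Here is the intuition. Condition (2) provides several rows of size $\tau_n$ in each group, and their leverage is of order $\eta_n$. To make a fit land near $\beta^U$, the target on such a row should be near $x_i\beta^U$. The response reveals only one of $x_i\beta^T$ and $x_i\beta^C$, so the other has to be predicted from earlier fits. The prediction error enters the new fit multiplied by the leverage. Trimming the response does not help, because the row remains in $X'X$.

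**Corollary 1** *Let $p\ge k+2$ be fixed.*

1. *Let $x_i$ follow the spherical Student distribution with $\nu$ degrees of freedom, where $2<\nu<4k/(2k-1)$. Then $\hat\beta_{(k)}$ has error $O_P(n^{-k(1-2/\nu)})$, and no $k$-fit estimator has error $o_P(n^{-k(1-2/\nu)})$ for all $B$.*
2. *Let $\alpha\ge2$. There is a $k$-fit estimator that is $\sqrt n$-consistent for all $B$ and all predictor distributions with $\mathrm E\|x_i\|^\alpha<\infty$ if and only if $\alpha\ge4k/(2k-1)$.*
3. *There is a spherical distribution with finite variance under which no $k$-fit estimator has error $o_P((\log n)^{-2k})$ for all $B$.*

The double model satisfies (1) in all these cases. Some condition on $p$ is necessary. With $p$ generic targets the vectors $u_t$ form a basis, so the fitted values reveal $X$ and the double model can be computed.

**Example 1** Take $p\ge4$, linearly independent $\beta^T,\beta^C$, and spherical Student predictors with $\nu=5/2$. They have mean zero and finite variance, as Theorem 4 of RJ requires. The corrected estimator is proper, and its error is of order $n^{-2/5}$. Hence part 3 of that theorem fails. Its proof applies the central limit theorem to quadratic functions of $x_i$, which requires fourth moments. Theorem 1 restores the conclusion under $8/3$ moments.

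### 3.2 Many normal predictors

Leverage also arises from a large number of predictors, and in this case we can find the exact constant. For $\gamma\in(0,1)$ put $\kappa=\gamma/(1-\gamma)$ and

$$\Xi=\operatorname{diag}\left(\frac{(\sigma^T)^2}{q^T},\frac{(\sigma^C)^2}{q^C}\right),\qquad M=\operatorname{diag}(m_T,m_C)=\operatorname{diag}\left(\sqrt{\frac{q^C}{q^T}},-\sqrt{\frac{q^T}{q^C}}\right).$$

For a positive definite $2\times2$ matrix $\Gamma$ define

$$V_0=\Gamma,\qquad V_{j+1}^{-1}=\Gamma^{-1}+\kappa^{-1}(\Xi+MV_jM)^{-1},\qquad R_k=\ell'V_k\ell .\tag{3}$$

**Theorem 3** *Let $x_i\sim\mathcal N(0,I)$ and let the errors be normal. Let $p/n\to\gamma\in(0,1)$ with $k$ and $B'B=\Gamma$ fixed, where $\Gamma$ is positive definite.*

1. *Every proper $k$-fit estimator satisfies $\|\hat\beta-\beta^U\|^2\ge R_k-o_P(1)$.*
2. *If the coefficients are randomly oriented, the same holds for every $k$-fit estimator.*
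3. *There is a proper $k$-fit estimator, with tuning constants depending only on $k,\gamma,\Gamma,\Xi$ and $q^T$, for which $\|\hat\beta-\beta^U\|^2\to R_k$ in probability.*

The excess variance of uplift regression in Theorem 3 of RJ is governed by the vector $b=BM\ell$. In (3) it appears at the first step, because $\ell'MV_0M\ell=\|b\|^2$. Later steps replace $\Gamma$ by the part of it that earlier fits have left unexplained.

**Observation 1** Dropping $\Xi$ from (3) and using induction gives, for all noise variances,

$$R_k\ge\ell'\Big(\sum_{j=0}^k\kappa^{-j}M^{-j}\Gamma^{-1}M^{-j}\Big)^{-1}\ell>0 .$$

For example, take equal groups, $\Gamma=I$, $\sigma^T=\sigma^C=\sigma$ and $\gamma<1/2$. Then $R_k\ge2(1-\kappa)\kappa^k$. The mean squared error of the double model tends to $4\sigma^2\gamma/(1-2\gamma)$ by Theorem 2 of RJ. Matching it as $\sigma\to0$ therefore requires at least $\log(\sigma^{-2})/\log(\kappa^{-1})-O(1)$ fits.

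## 4 Numerical comparison

Table 1 evaluates (3) in a simulation setting of RJ. It has $p=100$, equal groups, unit noise variances and orthonormal $\beta^T,\beta^C$.

**Table 1** Average squared errors reported in Table 1 of RJ, and the optimal limits at $\gamma=p/n$

| $n$ | Uplift regression (RJ) | $R_1$ | Corrected (RJ) | $R_2$ | $R_3$ |
|---|---|---|---|---|---|
| 200 | 5.7524 | 1.500 | 2.9794 | 1.467 | 1.464 |
| 400 | 2.0632 | 1.000 | 1.2525 | 0.909 | 0.900 |
| 1000 | 0.6685 | 0.500 | 0.4376 | 0.400 | 0.393 |

As a check, formula (10) in the Appendix gives the limit $4\gamma+4\gamma^2$ for the corrected estimator in this setting. Its values $3$, $1.25$ and $0.44$ agree with the simulation. The best two-fit estimator lowers these limits by 51%, 27% and 9%. It uses shrinkage tuned to $\Gamma$ and $\Xi$. At this noise level a third fit adds little.

## 5 Conclusions, limitations and future research

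We have determined what $k$ pooled regressions can achieve in two settings. With heavy tails and $p\ge k+2$, repeating the correction of RJ has the best possible moment requirement, which always exceeds that of the double model. With many normal predictors, the best limiting error is given by (3).

The lower bounds concern unweighted, unregularized fits. They do not apply to methods that read $X$ directly. The case $p=k+1$ of Corollary 1 remains open. So does the question of attaining $R_k$ with $k$ fits when $\Gamma$ and $\Xi$ are unknown.

## Appendix: Proofs

We condition on $g$ throughout.

*Proof (of Theorem 1)* Put $d_j=(q^C)^j\hat\beta^T-(-q^T)^j\hat\beta^C$. The groupwise normal equations give $F(D^hy)=F(D^hX\hat\beta^h)$. Since $D^T/q^T=I+q^CW$ and $D^C/q^C=I-q^TW$, we obtain

$$F(W\Lambda^jy)=d_j+Ad_{j+1}.$$

Thus $u_t-d_{k-t}=-A(u_{t-1}-d_{k-t+1})$. Iterating gives $u_k-d_0=-(-A)^kd_k$, which is part 1.

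We have $d_k=O_P(1)$ and $X'X/n\to\Sigma$. Because $\operatorname{Tr}W=0$,

$$X'WX=\sum_iW_{ii}(x_i'x_i-\Sigma).$$

Suppose that $\mathrm E\|x_i\|^\alpha<\infty$ with $2\le\alpha<4$. The Marcinkiewicz–Zygmund law of large numbers, applied in each group, makes this sum $o_P(n^{2/\alpha})$. For $\alpha=4k/(2k-1)$ and $k\ge2$ we get $A^k=o_P(n^{-1/2})$. For $k=1$ and $\alpha=4$, the central limit theorem gives $A=O_P(n^{-1/2})$. Together with (1), this proves part 2.

For part 3, truncate at $\|x_i\|\le Kn^{1/\nu}$. The probability that any row is truncated is $O(K^{-\nu})$. For fixed $K$, truncation changes the mean of the sum by $O(n^{2/\nu})$, and the truncated sum has variance $O(n^{4/\nu})$. Hence $A=O_P(n^{-(1-2/\nu)})$. □

The lower bounds need two lemmas. Say that a distribution on an affine space $\mathcal A\subset\mathbb R^N$ has *degree at most $d$* if its density on $\mathcal A$ is proportional to $|P(z)|e^{-\|z\|^2/2}$, where $P$ is a polynomial of degree at most $d$.

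**Lemma 1** *Let $Z$ have a distribution of degree at most $d$ on $\mathcal A\subset\mathbb R^N$.*

1. *Let $\Phi$ be a real analytic map on $\mathcal A$ whose nonempty level sets are affine spaces. Almost surely, the distribution of $Z$ given $\Phi(Z)$ has degree at most $d+N$ on the level set.*
2. *Let $\omega$ be a unit vector parallel to $\mathcal A$. Let $H$ be a measurable function that is affine on each line in direction $\omega$, with slope $a(z)$ on the line through $z$. Then $P(|H(Z)|<\delta|a(Z)|)\le K_d\delta$, where $K_d$ depends only on $d$.*

*Proof* Let $r$ be the maximal rank of the derivative $D\Phi$. The set $\Omega$ on which it is attained is open, and by analyticity its complement is null. By the constant rank theorem, the level set through $z\in\Omega$ has tangent space $\ker D\Phi(z)$ at $z$. Being affine, it equals $z+\ker D\Phi(z)$.

Through any point of $\Omega$, choose a small $r$-dimensional disc $\{z(s)\}\subset\Omega$ that is transversal to this kernel and on which $\Phi$ is injective. Choose a matrix $E(s)$, smooth in $s$, whose columns are a basis of $\ker D\Phi(z(s))$. The map

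$$(s,w)\mapsto z(s)+E(s)w$$

is smooth and injective. Its image is a union of entire level sets and contains a neighborhood of the chosen point. In its Jacobian matrix, $r$ columns are affine in $w$ and the others do not depend on $w$. So the determinant is a polynomial in $w$ of degree at most $r$.

By change of variables, the conditional density on each of these level sets is proportional to the original density times the absolute value of that polynomial. Countably many such images cover $\Omega$, which proves part 1.

For part 2, condition on the line and parametrize it by arc length $s$ from its point nearest the origin. The conditional density is proportional to $|P_1(s)|e^{-s^2/2}$, with $\deg P_1\le d$. The supremum and the integral of this expression are two norms on a finite-dimensional space of polynomials. Hence the density is bounded by a constant depending only on $d$. The event is an interval of length at most $2\delta$. □

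We also use a standard fact. Suppose that $O$ is a uniformly distributed orthogonal matrix and that products $Oa$ or $O'a$ are revealed for finitely many adaptively chosen vectors $a$. Then $O$ is conditionally uniform among the orthogonal matrices consistent with these products. This follows by induction, since the unrevealed block and its transpose are again uniform after each product (see Dereziński et al. 2026, Theorem 3.1, for products with $O$).

**Lemma 2** *Let $x_i$ be spherically symmetric and the coefficients randomly oriented. Condition on everything a $k$-fit estimator has seen and on $\operatorname{dist}(\beta^U,U_k)$. Then the component of $\beta^U$ orthogonal to $U_k$ is uniform on the sphere of that radius in $U_k^\perp$.*

*Proof* Write $B=OB_0$ and $X_*=XO$. Then $X_*$ is independent of $O$, and $y$ is determined by $X_*$ and $\varepsilon$. If $F_*$ denotes the fit with predictors $X_*$, then $F(v)=OF_*(v)$ and $XF(v)=X_*F_*(v)$. So, given $X_*$, $\varepsilon$ and the seed, the estimator learns only $k$ adaptively chosen products with $O$. Conditionally, $O$ maps $(O'U_k)^\perp$ onto $U_k^\perp$ by a uniformly distributed isometry. □

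*Proof (of Theorem 2)* We drop the index $n$ from $\tau$ and $\eta$. The symbols $\gtrsim$ and $O(\cdot)$ hide constants that depend only on $p$, $k$, $\Sigma$ and $\mathcal B$. Put $U_0=\{0\}$ and

$$s_t=\min_{d\in\mathbb R^2,\ \|d\|=1}\operatorname{dist}(Bd,U_t).$$

Linear independence gives $s_0>0$. Fix $\delta\in(0,1)$. We show that $s_{t+1}\gtrsim\delta^2\eta s_t$ for all $t<k$, except on an event of probability $O(\delta)+o(1)$.

*Step 1: isolating large rows.* By Markov's inequality and (2), $n/\tau^2\gtrsim nP(x_i\in\tau\mathcal B)\to\infty$. Thus $\eta\to0$.

The distribution of $x_i$ is a mixture in which the uniform distribution on $\tau\mathcal B$ has weight $\operatorname{vol}(\mathcal B)\tau^p\inf_{\tau\mathcal B}f$. Generate the rows by first drawing their mixture labels. By (2), with probability tending to one each group has at least $2k+1$ rows with the uniform label. Let $\mathcal I$ index the first $2k+1$ such rows in each group. Write $X_{\mathcal I}=\tau Z$, and let $X_0$ contain the other rows.

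Condition on the labels, $X_0$, $\varepsilon$ and the seed. Only $Z$ remains random, and its rows are independent and uniform on $\mathcal B$. Since $X'X/n\to\Sigma$ and $\eta\to0$, we may assume, outside an event of probability $o(1)$, that

$$\tfrac12n\Sigma\preceq X_0'X_0\preceq X'X\preceq2n\Sigma\quad\text{for all $Z$ with rows in }\mathcal B.\tag{4}$$

The distribution of $Z$ has a bounded density with respect to the standard normal distribution on $\mathbb R^{(4k+2)\times p}$. It is therefore enough to bound the probabilities of exceptional events for standard normal $Z$. We do so in Steps 2 and 3.

*Step 2: what the estimator knows.* The responses determine $Z\beta^T$ on the treated rows and $Z\beta^C$ on the control rows. These are affine constraints on $Z$.

For a fixed target $v$, the pair $(F(v),XF(v))$ is an analytic function of $Z$, because $X_0'X_0$ is positive definite. It equals $(u,w)$ exactly when $Xu=w$ and $X'(v-w)=0$. These constraints are also affine in $Z$.

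Let $r_j=(v_j-Xu_j)_{\mathcal I}$. After $t$ fits, the matrices consistent with the history form an affine space $\mathcal A_t$. It is defined by the response constraints and by the values of $Zu_j$ and $Z'r_j$ for $j\le t$. By Lemma 1 and induction, the conditional distribution on $\mathcal A_t$ has degree at most $t(4k+2)p$.

*Step 3: four unknown directions.* Fix a history of length $t<k$ with $s_t>0$, and let $v$ be the next target. Put $L=U_t+\operatorname{span}(\beta^T,\beta^C)$. Since $\dim L\le k+1<p$, there is a unit vector $e\perp L$.

Choose a unit vector $\xi_T\in\mathbb R^{\mathcal I}$ that is supported on the treated rows and orthogonal to

$$v_{\mathcal I},\qquad Z\beta^T,\qquad Zu_1,\dots,Zu_t,\qquad r_1,\dots,r_t .$$

These are at most $2k$ conditions on $2k+1$ coordinates, and the history determines all of them. Let $e_T$ be the unit vector along the component of $\beta^C$ orthogonal to $U_t+\operatorname{span}(\beta^T)$. By the definition of $s_t$, we have $e_T'\beta^C\ge s_t$. Define $\xi_C$ and $e_C$ by exchanging the groups. The four matrices

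$$\xi_Te_T',\qquad\xi_Ce_C',\qquad\xi_Te',\qquad\xi_Ce'$$

have unit Frobenius norm and are parallel to $\mathcal A_t$.

Along the first direction, $\xi_T'Z\beta^C$ has slope at least $s_t$. The same is true of $\xi_C'Z\beta^T$ along the second. By Lemma 1, except with probability $O(\delta)$,

$$|\xi_T'Z\beta^C|\ge\delta s_t,\qquad|\xi_C'Z\beta^T|\ge\delta s_t.\tag{5}$$

Let $u^0$ minimize $\|v-Xu\|$ over $u\in L$. Define $c=(c_T,c_C)'$ by $u^0-Bc\in U_t$, and put

$$\Delta=(Xe)'(v-Xu^0).$$

Moving $Z$ in direction $\xi_Te'$ does not change $X$ on $L$. So it changes neither $u^0$ nor $v-Xu^0$. Hence $\Delta$ is affine in this direction, with slope

$$\tau\,\xi_T'(v_{\mathcal I}-\tau Zu^0)=-\tau^2c_C\,\xi_T'Z\beta^C .$$

In direction $\xi_Ce'$ the slope is $-\tau^2c_T\,\xi_C'Z\beta^T$. Two more applications of Lemma 1, together with (5), show that except with probability $O(\delta)$,

$$|\Delta|\ge\delta^2\tau^2s_t\max(|c_T|,|c_C|).\tag{6}$$

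*Step 4: the gain from one fit.* Return to $Z$ with rows in $\mathcal B$ and assume (6). Put $w=u_{t+1}-u^0$. Then $X'Xw=X'(v-Xu^0)$, so $Xw$ is orthogonal to $XL$ and $\Delta=e'X'Xw$. By (4) and (6),

$$\|w\|\gtrsim\delta^2\eta s_t\|c\|.$$

Take a unit vector $d\in\mathbb R^2$, a vector $a\in U_t$ and a number $\lambda$. Since $Bd-a-\lambda u^0\in L$, this orthogonality and (4) give

$$\begin{aligned}\|Bd-a-\lambda u_{t+1}\|^2&\gtrsim\|Bd-a-\lambda u^0\|^2+\lambda^2\|w\|^2\\&\gtrsim s_t^2\big(\|d-\lambda c\|^2+\delta^4\eta^2\|\lambda c\|^2\big).\end{aligned}$$

At least one of $\|d-\lambda c\|$ and $\|\lambda c\|$ is $1/2$ or more, and $\delta^2\eta\le1$ for large $n$. Therefore $s_{t+1}\gtrsim\delta^2\eta s_t$.

It follows that $\operatorname{dist}(\beta^U,U_k)\ge s_k\gtrsim\delta^{2k}\eta^ks_0$ with probability $1-O(\delta)-o(1)$. As $\delta$ is arbitrary,

$$P\big(\operatorname{dist}(\beta^U,U_k)\le\delta_n\eta^k\big)\to0\quad\text{whenever }\delta_n\to0.\tag{7}$$

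This proves part 1.

By dominated convergence, (7) also holds for randomly oriented coefficients. We have $\dim U_k^\perp\ge2$. In such a space, a uniform point on a sphere of radius $R$ lies within $\delta R$ of a given point with probability $O(\delta)$. By Lemma 2, the probability in part 2 is at most

$$P\big(\operatorname{dist}(\beta^U,U_k)\le\sqrt{\delta_n}\,\eta^k\big)+O(\sqrt{\delta_n}),$$

which tends to zero. □

*Proof (of Corollary 1)* The Student density is of order $\|x\|^{-p-\nu}$ at infinity. Condition (2) holds for $\tau_n=a_nn^{1/\nu}$ whenever $a_n\to0$ and $\tau_n\to\infty$. Given $\delta_n\to0$, choose such a sequence with $a_n^{2k}\ge\sqrt{\delta_n}$. Theorem 2, applied with $\sqrt{\delta_n}$, then gives

$$P\big(\|\hat\beta-\beta^U\|\le\delta_nn^{-k(1-2/\nu)}\big)\to0$$

in both of its cases. Suppose that an estimator had error $o_P(n^{-k(1-2/\nu)})$ for every $B$. By dominated convergence it would have this error under random orientation too. The displayed probability would then tend to one for some $\delta_n\to0$, a contradiction. Together with Theorem 1, this proves part 1.

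In part 2, sufficiency is Theorem 1. For necessity, use part 1 with $\alpha<\nu<4k/(2k-1)$.

For part 3, take $f(x)\propto(1+\|x\|)^{-p-2}\log^{-2}(2+\|x\|)$, which has finite variance. Repeat the argument of part 1 with $\tau_n=a_n\sqrt n/\log n$. □

*Proof (of Theorem 3)* Put $\bar W=\sqrt{q^Tq^C}\,W$ and $G=\sqrt{q^Tq^C}\,A$. Then $D^h=q^h(I+m_h\bar W)$. Define

$$a_h=\frac{F(D^hy)}{q^h}=(I+m_hG)\beta^h+\frac{F(D^h\varepsilon)}{q^h},\qquad\mathcal K=\operatorname{span}\{G^ja_T,\,G^ja_C:0\le j<k\}.$$

We first find the best estimator in $\mathcal K$, and then show that leaving $\mathcal K$ does not help.

*Step 1: the limiting spectrum.* Write $X=QS^{1/2}$, where $S=X'X$. The matrix $Q$ is uniformly distributed among matrices with orthonormal columns and is independent of $S$. We have $G=S^{-1/2}JS^{1/2}$, where $J=Q'\bar WQ$ has bounded spectrum and an orthogonally invariant distribution. Standard Wishart asymptotics give $\|nS^{-1}\|=O_P(1)$ and $\operatorname{Tr}S^{-1}\to\kappa$.

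We use the following published result (Wachter 1980; Collins 2005; for the recurrence, Bożejko and Bryc 2006). The empirical spectral distribution of $J$ converges in probability to a centered free binomial law $\mu$. With $\theta=m_T+m_C$ and $\rho=\sqrt{\gamma(1-\gamma)}$, its orthonormal polynomials satisfy $\pi_0=1$ and

$$\begin{aligned}z\pi_0&=\sqrt\gamma\,\pi_1,\\ z\pi_1&=\sqrt\gamma\,\pi_0+\gamma\theta\pi_1+\rho\pi_2,\\ z\pi_j&=\rho\pi_{j-1}+\gamma\theta\pi_j+\rho\pi_{j+1}\qquad(j\ge2).\end{aligned}$$

*Step 2: limiting inner products.* Let $\phi,\psi$ be fixed polynomials and let $c,d\in\mathbb R^2$. We claim that

$$\langle\phi(G)Bc,\psi(G)Bd\rangle\to c'\Gamma d\left[\mathrm E_\mu\phi\,\mathrm E_\mu\psi+\frac{\operatorname{Cov}_\mu(\phi,\psi)}{1-\gamma}\right].\tag{8}$$

Put $\tilde B=S^{1/2}B/\sqrt n$, so that $\tilde B'\tilde B\to\Gamma$. The left side of (8) is the product of $\phi(J)\tilde Bc$ and $\psi(J)\tilde Bd$ in the metric $nS^{-1}$. Write these vectors as $(\mathrm E_\mu\phi)\tilde Bc+r$ and $(\mathrm E_\mu\psi)\tilde Bd+\tilde r$.

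By orthogonal invariance of $J$, both remainders are asymptotically orthogonal to the columns of $\tilde B$, and $r'\tilde r\to c'\Gamma d\operatorname{Cov}_\mu(\phi,\psi)$. Given $S$, their joint distribution is invariant under rotations that fix $\tilde B$. In the metric $nS^{-1}$, their product is therefore asymptotically multiplied by $\operatorname{Tr}(nS^{-1})/p\to1/(1-\gamma)$, and their products with $\tilde B$ vanish. Since $\tilde B'nS^{-1}\tilde B=\Gamma$, (8) follows.

Next let $\zeta$ be standard normal on the coordinates of group $h$, zero elsewhere, and independent of $X$. Then

$$\langle\phi(G)F(\zeta),\psi(G)F(\zeta)\rangle\to\kappa q^h\,\mathrm E_\mu[(1+m_hz)\phi\psi].\tag{9}$$

Indeed, $\phi(G)F(\zeta)=S^{-1/2}\phi(J)Q'\zeta$. Given $X$, the product has variance $O_P(1/n)$ and mean $q^h\operatorname{Tr}[S^{-1}\psi(J)(I+m_hJ)\phi(J)]$. Expanding this trace in the eigenvectors of $S$ and using the invariance of $J$ gives (9).

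Products that involve two independent vectors $\zeta$, or one such vector and $Bc$, have conditional mean zero and variance $O_P(1/n)$. They tend to zero.

*Step 3: the best estimator in $\mathcal K$.* The polynomials $\chi_0=1$ and $\chi_j=\sqrt{1-\gamma}\,\pi_j$, $j\ge1$, are orthonormal for the bracket in (8). They satisfy

$$z\chi_0=\sqrt\kappa\,\chi_1,\qquad z\chi_j=\rho\chi_{j-1}+\gamma\theta\chi_j+\rho\chi_{j+1}\quad(j\ge1).$$

Since $m_h-1/m_h=\theta$, induction gives $\chi_j(-1/m_h)=(-m_h\sqrt\kappa)^{-j}$. Hence

$$\phi_j^h(z)=\frac{\chi_{j-1}(z)+m_h\sqrt\kappa\,\chi_j(z)}{1+m_hz}$$

is a polynomial of degree $j-1$.

For $i\le j$ we have $\mathrm E_\mu[(1+m_hz)\phi_i^h\phi_j^h]=\mathrm E_\mu[\phi_i^h\chi_{j-1}]$. This is zero if $i<j$, and one if $i=j=1$. If $i=j\ge2$, comparing leading coefficients gives $(\sqrt\kappa/\rho)(1-\gamma)=1$. So the $\phi_j^h$ are orthonormal for the expectation in (9).

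Every element of $\mathcal K$ has the form $u=\sum_{j=1}^k\sum_hc_{j,h}\phi_j^h(G)a_h$, with $c_j=(c_{j,T},c_{j,C})'$. Write $\|c\|_\Gamma^2=c'\Gamma c$ and $c_{k+1}=0$. For fixed coefficients, (8) and (9) give

$$\|u-\beta^U\|^2\to\|c_1-\ell\|_\Gamma^2+\sum_{j=1}^k\Big(\kappa\,c_j'\Xi c_j+\|c_{j+1}+\sqrt\kappa Mc_j\|_\Gamma^2\Big).\tag{10}$$

Minimize over $c_k,c_{k-1},\dots,c_1$ in turn, using

$$\min_c\big\{\|c-d\|_\Gamma^2+\kappa\,c'(\Xi+MV_jM)c\big\}=d'V_{j+1}d .$$

The minimum of (10) is $R_k$.

Expand the minimizer as $\sum_{j<k}G^jF(v^{(j)})$, where each $v^{(j)}$ is a fixed linear combination of $D^Ty$ and $D^Cy$. The recursion $u_0=0$, $u_t=F(v^{(k-t)}+\bar WXu_{t-1})$ computes it in $k$ fits. This proves part 3.

*Step 4: arbitrary targets.* Consider any $k$-fit estimator. For each group put $E_1^h=\operatorname{span}(D^hy)$. At step $t$, write $D^hv_t$ as an element of $E_t^h$ plus a multiple of a vector $w_t^h$. Choose $w_t^h$, as a function of the history, to be supported on group $h$, orthogonal to $E_t^h$, and of length $\sqrt{nq^h}$. Then put

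$$E_{t+1}^h=E_t^h+\operatorname{span}(w_t^h,\,D^hXu_t).$$

Since $F(D^hXu)=q^h(I+m_hG)u$, induction on $t$ gives

$$U_k\subset\mathcal K+\operatorname{span}\{G^jF(w_t^h):0\le j<k,\ 1\le t\le k,\ h\in\{T,C\}\}.\tag{11}$$

By normality, we can generate the data as $(X,\varepsilon)=(OX_*,O\varepsilon_*)$. Here $(X_*,\varepsilon_*)$ has the original distribution, and $O$ is independent of it and consists of one independent uniform orthogonal block for each group. The two data sets have the same $G$ and $a_h$, and $F(v)=F_*(O'v)$.

Condition on $X_*$, $\varepsilon_*$ and the seed. Before step $t$, the block of $O'$ for group $h$ has been revealed only on $E_t^h$. So $O'w_t^h$ is conditionally uniform on a sphere in a subspace of codimension at most $2k$ among the coordinates of that group. Randomize its length and add an independent normal component in $O'E_t^h$. This produces a standard normal vector $\zeta_t^h$ on the group, with

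$$\|O'w_t^h-\zeta_t^h\|=O_P(1).$$

Its conditional distribution does not depend on the past. Hence the vectors $\zeta_t^h$ are independent of each other and of $(X_*,\varepsilon_*)$.

The operator $G^jF_*$ has norm $O_P(n^{-1/2})$, so $G^jF(w_t^h)=G^jF_*(\zeta_t^h)+o_P(1)$. By Step 2, the Gram matrix of $\beta^U$ and all the generators in (11) converges. In the limit, the additional generators are orthogonal to $\beta^U$ and to $\mathcal K$.

The limiting Gram matrix of the generators is positive definite. For those of $\mathcal K$ this follows from the terms $\kappa c_j'\Xi c_j$ in (10). For the others it follows from (9) and the orthonormality of the $\phi_j^h$. The distance to a span is continuous at such a Gram matrix. Therefore the squared distance from $\beta^U$ to the right side of (11) tends to $R_k$, and

$$\operatorname{dist}^2(\beta^U,U_k)\ge R_k-o_P(1).$$

This proves part 1.

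The argument applies to every sequence of matrices with $B'B=\Gamma$. The bound is therefore uniform over orientations and also holds for a random one. By Lemma 2, the component of $\beta^U$ in $U_k^\perp$ has a conditionally uniform direction, in a space whose dimension tends to infinity. Its cosine with the corresponding component of $\hat\beta$, when that is nonzero, is $o_P(1)$. Hence

$$\|\hat\beta-\beta^U\|^2\ge(1-o_P(1))\operatorname{dist}^2(\beta^U,U_k),$$

which proves part 2. □

## References

Bożejko M, Bryc W (2006) On a class of free Lévy laws related to a regression problem. J Funct Anal 236:59–77

Braverman M, Hazan E, Simchowitz M, Woodworth B (2020) The gradient complexity of linear regression. In: COLT

Celentano M, Montanari A, Wu Y (2020) The estimation error of general first order methods. In: COLT

Chewi S, de Dios Pont J, Li J, Lu C, Narayanan S (2024) Query lower bounds for log-concave sampling. J ACM 71(4)

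Collins B (2005) Product of random projections, Jacobi ensembles and universality problems arising from free probability. Probab Theory Relat Fields 133:315–344

Dereziński M, Epperly EN, Meyer RA (2026) The matrix-vector complexity of Ax = b. arXiv:2602.04842

Ding P, Feller A, Miratrix L (2019) Decomposing treatment effect variation. J Am Stat Assoc 114:304–317

Jaśkowski M, Jaroszewicz S (2012) Uplift modeling for clinical trial data. In: ICML workshop on machine learning for clinical data analysis

Klartag B (2017) Needle decompositions in Riemannian geometry. Mem Am Math Soc 249

Nie X, Wager S (2021) Quasi-oracle estimation of heterogeneous treatment effects. Biometrika 108:299–319

Pedregosa F, Scieur D (2020) Acceleration through spectral density estimation. In: ICML

Rudaś K, Jaroszewicz S (2018) Linear regression for uplift modeling. Data Min Knowl Discov 32:1275–1305

Rudaś K, Jaroszewicz S (2019) Shrinkage estimators for uplift regression. In: ECML PKDD

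Rudaś K, Jaroszewicz S (2023) Regularization for uplift regression. In: ECML PKDD

Song D (2025) Neumann-series corrections for regression adjustment in randomized experiments. arXiv:2511.08539

Wachter KW (1980) The limiting empirical measure of multiple discriminant ratios. Ann Stat 8:937–957
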